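# A Short Proof of the Two-Stage Guarantee for Active Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vats, Nowak and Baraniuk bounded the number of scalar measurements with which a two-stage active algorithm recovers a Gaussian graphical model with two clusters. We give a short, self-contained proof of their bound. A symmetry argument reduces every testing error to one elementary Gaussian integral, so no concentration theory for sample correlations is needed. The proof gives an explicit error probability and removes four regularity assumptions. The printed statement needs three conventions in order to be correct, and we show by example why. We also give short proofs of the results that compare active and passive learning.

## 1 Introduction

The graph of a graphical model records the direct dependencies among many random variables. When one part of the graph is harder to learn than the rest, measuring all variables equally often can be wasteful. Vats, Nowak and Baraniuk [1] analyzed an *active* algorithm that first measures every vertex and then measures only the harder of two clusters. Their main theorem [1, Theorem 6.1] states that this algorithm recovers the graph and counts its *scalar measurements*. See [2] for later active algorithms and [3] for lower bounds on them.

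The proof in [1] rests on a concentration inequality for sample partial correlations, imported from [4] and [5]. The analysis in [4] works with the exact density of the sample correlation. The simplest substitute we know is [6, Lemma C.1], which controls two sample variances and a sample covariance separately and then combines the estimates. Related arguments in [7, 8] use tail bounds for chi-square variables.

In this paper, we avoid these estimates. The algorithm only needs each statistic to fall on the correct side of a threshold. A sample correlation is the cosine of the angle between two exchangeable vectors, so at the cost of a factor of two we may assume that the second vector is the shorter. Missing an edge then forces $|Z|\ge\delta\chi$, where $Z$ is standard normal, $\chi$ is an independent chi variable, and $\delta$ is the gap to the threshold. Keeping a non-edge forces an event of the same form, and its probability is bounded in one line. A union bound finishes the probabilistic work, and we never condition on the outcome of the first stage.

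The reduction from partial to ordinary correlations is due to Fisher [9], and the regression identity we use is classical; see Ruben [10]. The outline of applying one testing guarantee to each stage comes from [1]. We have not seen the symmetry step used for this purpose. The complete proof of the main result, Theorem 5.1, is in Appendices A and B.

## 2 Gaussian Graphical Models

Let $X\sim\mathcal N(0,\Sigma)$ be indexed by $V=\{1,\dots,p\}$, with $\Sigma$ positive definite and $\Theta=\Sigma^{-1}$. The graph $G^*$ joins $i\ne j$ when $\Theta_{ij}\neq0$, and $G^*[U]$ is the subgraph induced on $U$. Write $\rho_{ij|S}$ for the correlation of $X_i$ and $X_j$ given $X_S$. By the global Markov property [11], $\rho_{ij|S}=0$ whenever $S$ separates $i$ from $j$.

For each non-edge $(i,j)$, fix a separator $S_{ij}$ of smallest size. If all simple paths from $i$ to $j$ stay in $U$, then $S_{ij}\cap U$ is also a separator, and therefore $S_{ij}\subseteq U$.

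The sample partial correlation $\widehat\rho_{ij|S}$ is computed from $n^{-1}\sum_{\ell\le n}X^{(\ell)}X^{(\ell)\top}$. Equivalently, project columns $i$ and $j$ of the data matrix onto the orthogonal complement of the columns in $S$, and take the cosine of the angle between them. Sample sizes are rounded up. As in [1], we omit the rounding from measurement counts.

## 3 Testing Partial Correlations

In this section, we state the guarantee used in both stages. A *test in $U$ of order $|S|$* consists of a pair $\{i,j\}\subseteq U$ and a set $S\subseteq U\setminus\{i,j\}$. The following estimator is standard [12, 5, 1].

> **Algorithm 1.** $\mathsf{CIT}(U,n,\kappa,\tau)$
>
> Using $n$ measurements of $X_U$, join $i,j\in U$ exactly when $|\widehat\rho_{ij|S}|>\tau$ for all $S\subseteq U\setminus\{i,j\}$ with $|S|\le\kappa$.

**Theorem 3.1.** *Fix a set $U$ of $u\ge2$ vertices, an integer $\kappa\ge0$, and numbers $0<\rho\le1$ and $0<\tau\le0.9\rho$. Suppose*
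$$n-\kappa\ \ge\ \max\{800(\kappa+2)\rho^{-2},\ 16\tau^{-2}\}\log u .$$
*With probability at least $1-u^{-2}$, every test in $U$ of order at most $\kappa$ satisfies the following.*

*(a) If $(i,j)$ is a non-edge and $S=S_{ij}$, then $|\widehat\rho_{ij|S}|\le\tau$.*

*(b) If $|\rho_{ij|S}|\ge\rho$, then $|\widehat\rho_{ij|S}|>\tau$.*

The proof is in Appendix A. Part (a) involves only one test per non-edge, so $\tau^{-2}$ carries no factor of $\kappa$. This matters below, where the first threshold can be much smaller than the correlations to be detected.

## 4 Graphs with Two Clusters

In this section, we recall the model of [1]. Let $V=V_1\cup V_2$, where $p_k=|V_k|\ge2$ and $T=V_1\cap V_2$ has at most one vertex. We assume the following.

- **(H1)** No edge joins $V_1\setminus T$ to $V_2\setminus T$, and $|S_{ij}|\le\eta$ for every non-edge.
- **(H2)** The following minima are positive:
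$$\rho_0=\min_{\substack{(i,j)\in E(G^*)\\ |S|\le|T|}}|\rho_{ij|S}|,\qquad \rho_k=\min_{\substack{(i,j)\in E(G^*[V_k])\\ S\subseteq V_k,\ |S|\le\eta}}|\rho_{ij|S}|\quad(k=1,2). \tag{1}$$

In [1], (H2) follows from faithfulness. Our proofs are unchanged if the minima are replaced by lower bounds in $(0,1]$.

A simple path cannot leave $V_k$ and return, since it would visit $T$ twice. Hence
$$S_{ij}\subseteq V_k\quad\text{for every non-edge with } i,j\in V_k. \tag{2}$$

For the comparison with passive learning, let $\mathcal G(\theta_1,\theta_2)$ be the class of models that satisfy (H1), have degrees at most $d$, and have $|\Theta_{ij}|\ge\theta_k\sqrt{\Theta_{ii}\Theta_{jj}}$ on the edges in $V_k$. We take $d\ge1$. A model is *attractive* if $\Theta_{ij}\le0$ for all $i\ne j$.

**Theorem 4.1.** *In an attractive model, $\rho_{ij|S}\ge|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$ for every test. In particular, $\rho_k\ge\theta_k$ for attractive members of $\mathcal G(\theta_1,\theta_2)$.*

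This is a known property of M-matrices; see [13], and [14] for structure learning in such models. It implies [1, Theorem 5.1] without the use of walk sums. Appendix D gives the proof.

## 5 Analysis of the Two-Stage Algorithm

In this section, we present the measurement bounds. Section 5.1 contains the main theorem, Section 5.2 treats known clusters, and Section 5.3 treats passive algorithms.

### 5.1 Sufficient Conditions

Fix any constant $c\ge1000$ and set
$$n_0=\eta+c\max\{3\rho_0^{-2},(\eta+2)\rho_2^{-2}\}\log p,\qquad \tau_0=0.9\min\{\rho_0,\rho_2\},$$
$$N(u)=\eta+c(\eta+2)\rho_1^{-2}\log u,\qquad \tau_1=0.9\rho_1 .$$
We assume that $V_1$ is the harder cluster, which is (A5) in [1]:

- **(H3)** $N(p_1)>n_0$.

Call $(\widehat V_1,\widehat V_2)$ *admissible* for a graph $\widehat G$ if the two sets cover $V$ and share at most one vertex, every edge of $\widehat G$ lies within one of them, and $\widehat G[\widehat V_2]=G^*[\widehat V_2]$.

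> **Algorithm 2** ([1, Algorithm 4]).
>
> 1. Measure $X_V$ a total of $n_0$ times.
> 2. Set $\widehat G=\mathsf{CIT}(V,n_0,\eta,\tau_0)$.
> 3. Select an admissible pair $(\widehat V_1,\widehat V_2)$.
> 4. Bring the number of measurements of $X_{\widehat V_1}$ up to $N(|\widehat V_1|)$.
> 5. Set $\widehat G_1=\mathsf{CIT}(\widehat V_1,N(|\widehat V_1|),\eta,\tau_1)$.
> 6. Output $\widehat G_1\cup\widehat G[\widehat V_2]$.

Read literally, the guarantee printed in [1] is not correct. It needs three conventions. The original proof states the first and uses the other two tacitly.

- **(C1)** Step 3 selects $(V_1,V_2)$ whenever this pair is admissible. This is the assumption $\widehat V_1=V_1$ in [1, Appendix C].
- **(C2)** The minimum $\rho_2$ covers the tests that Step 2 applies to edges in $V_2$. One may either let $S$ range over $V$ in the definition of $\rho_2$, or keep (1) and test pairs in $V_2$ only against subsets of $V_2$. Our proof covers both choices. No change is needed when $T=\emptyset$, since the clusters are then independent.
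- **(C3)** In the limit $p\to\infty$, also $p_1\to\infty$.

**Theorem 5.1.** *Assume (H1)–(H3), and adopt (C1) and (C2). With probability at least $1-p^{-2}-p_1^{-2}$, Algorithm 2 outputs $G^*$ and its number of scalar measurements equals*
$$q=p\eta+c(p-p_1)\max\{3\rho_0^{-2},(\eta+2)\rho_2^{-2}\}\log p+c\,p_1(\eta+2)\rho_1^{-2}\log p_1 .$$
*Under (C3), this probability tends to one.*

The proof, in Appendix B, applies Theorem 3.1 to the two fixed sets $V$ and $V_1$. The rest is deterministic.

**Remark 5.1.** The thresholds, sample sizes and count are those of [1], with $c$ in place of its unspecified constant $c_2$. All model parameters may vary with $p$. We do not need the variance bound in (A1) of [1], the bound on correlations in (A3), or the side conditions (A6) and (A7).

**Remark 5.2.** Some selection rule is needed in Step 3, because $(V,\{1\})$ is always admissible and saves nothing. Step 3 also consults $G^*$, as it does in [1]. Appendix F shows that it cannot be replaced by a rule based on the data and the parameters alone, contrary to [1, Remark 6.1]. The same appendix shows that (C2) and (C3) cannot be dropped.

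A variant of the algorithm avoids (C1) and (C2) at no cost in measurements. It keeps the definitions (1) and the comparison with $G^*$. It is given $p_1$ and $|T|$, but not the clusters. Below, a *block* is the vertex set of a bridge or of a maximal 2-connected subgraph.

> **Algorithm 3.**
>
> 1. Measure $X_V$ a total of $n_0$ times, and set $H=\mathsf{CIT}(V,n_0,|T|,0.9\rho_0)$.
> 2. For each block $B$ of $H$, set $\widehat G_B=\mathsf{CIT}(B,n_0,\eta,\tau_0)$. Flag $B$ if $\widehat G_B\ne G^*[B]$.
> 3. Bring the number of measurements on the union of the flagged blocks up to $N(p_1)$.
> 4. For each flagged $B$, reset $\widehat G_B=\mathsf{CIT}(B,N(p_1),\eta,\tau_1)$.
> 5. Output the graph on $V$ formed by the edges of all the $\widehat G_B$.

**Theorem 5.2.** *Under (H1)–(H3), with probability at least $1-2p^{-2}-p_1^{-2}$, Algorithm 3 outputs $G^*$ using at most $q$ scalar measurements.*

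The proof, in Appendix C, needs one more application of Theorem 3.1.

### 5.2 Known Clusters

When $V_1$ and $V_2$ are given, no comparison with $G^*$ is needed. Put $n_0'=\eta+c(\eta+2)\rho_2^{-2}\log p_2$. Measure $X_V$ a total of $n_0'$ times, bring the number of measurements of $X_{V_1}$ up to $N(p_1)$, and output
$$\mathsf{CIT}(V_1,N(p_1),\eta,0.9\rho_1)\ \cup\ \mathsf{CIT}(V_2,n_0',\eta,0.9\rho_2).$$
This is Algorithm 5 of [1], with its first-stage tests confined to the known set $V_2$. We obtain the count of [1, Theorem 6.2].

**Theorem 5.3.** *Assume (H1), (H2) and $N(p_1)\ge n_0'$. The output equals $G^*$ with probability at least $1-p_1^{-2}-p_2^{-2}$, and the number of scalar measurements is*
$$p\eta+c(\eta+2)\left[(p-p_1)\rho_2^{-2}\log p_2+p_1\rho_1^{-2}\log p_1\right].$$

The proof is at the end of Appendix B.

### 5.3 Comparison with Passive Algorithms

A passive decoder maps $n$ measurements of $X_V$ to a graph, at a cost of $np$ scalar measurements. It may know $V_1$ and $V_2$.

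**Theorem 5.4.** *Let $k\in\{1,2\}$ and $0<\theta_k\le1/2$. For every passive decoder $\psi$, some attractive model in $\mathcal G(\theta_1,\theta_2)$ satisfies*
$$\mathbb P(\psi=G^*)^2\le e^{2n\theta_k^2}\Big/\binom{p_k}{2}.$$

The lower bound in [1] relies on the Fano-type argument of [15]. Appendix E uses the Cauchy–Schwarz inequality instead, a known alternative [16, 17].

If $n\le\frac12\theta_k^{-2}\log\frac{p_k-d-1}{2e}$, the success probability is at most $(ep_k)^{-1/2}<1/2$. This gives the necessary condition of [1, Theorem 6.3].

Now let $\eta$ be bounded, $\theta_1\le1/2$, $p_1\to\infty$ and $p_1=o(p)$. Suppose, as in [1], that
$$(p-p_1)\theta_2^{-2}\log p_2\le p_1\theta_1^{-2}\log p_1 .$$
By Theorem 4.1, we may apply Theorem 5.3 to attractive models with $\theta_k$ in place of $\rho_k$. The display gives $N(p_1)\ge n_0'$ for large $p$. Thus the active algorithm is consistent with $O(p_1\theta_1^{-2}\log p_1)$ scalar measurements.

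By Theorem 5.4, a passive decoder with at most $\frac12p\,\theta_1^{-2}\log p_1$ scalar measurements has worst-case success probability at most $\sqrt{2/(p_1-1)}\to0$ on the same class. Active learning therefore saves a factor of order at least $p/p_1$.

## 6 Conclusions

We have derived the two-stage guarantee of [1] from one regression identity, one symmetry and a union bound. The argument gives universal constants and finite-sample error bounds.

When the clusters are unknown, the guarantee depends on a comparison with the true graph. A natural next question is which further assumptions allow that comparison to be made from the data within the same budget.

## Appendix A: Proof of Theorem 3.1

Let $Z$ be standard normal with density $\phi$. For $z,s\ge0$ we have $\phi(z+s)\le e^{-z^2/2}\phi(s)$, so $\mathbb P(|Z|\ge z)\le e^{-z^2/2}$. Hence, if $\chi_k$ is the length of an independent standard normal vector in $\mathbb R^k$,
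$$\mathbb P(|Z|\ge\delta\chi_k)\le\mathbb E\,e^{-\delta^2\chi_k^2/2}=(1+\delta^2)^{-k/2}. \tag{3}$$

**Lemma A.1.** *Fix a test with $m=n-|S|\ge2$ and a threshold $\tau>0$. Put $\varrho=|\rho_{ij|S}|$ and $\delta=|\varrho-\tau|$. Then $(1+\delta^2)^{-(m-1)/2}$ is an upper bound for $\mathbb P(|\widehat\rho_{ij|S}|>\tau)$ if $\varrho=0$, and for $\mathbb P(|\widehat\rho_{ij|S}|\le\tau)$ if $\varrho>\tau$.*

**Proof.** The pair $(X_i,X_j)$ is a linear function of $X_S$ plus an independent Gaussian pair with correlation $\rho_{ij|S}$. Projecting away from the data columns in $S$ removes the linear part. Condition on those columns, and choose orthonormal coordinates on their orthogonal complement, which has dimension $m$ almost surely. After rescaling and possibly changing a sign, the projected columns are
$$x\quad\text{and}\quad y=\varrho x+\sigma w,\qquad \sigma=\sqrt{1-\varrho^2}\in(0,1],$$
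where $x,w$ are independent standard normal vectors in $\mathbb R^m$. Their cosine $r$ satisfies $|r|=|\widehat\rho_{ij|S}|$.

Put $Z=\langle x,w\rangle/\|x\|$. Given $x$, this variable is standard normal, and $\|w\|^2=Z^2+\chi_{m-1}^2$ with $\chi_{m-1}$ independent of $Z$. Taking the inner product of $y$ with $x/\|x\|$ gives
$$r\|y\|=\varrho\|x\|+\sigma Z. \tag{4}$$

If $\varrho=0$, then $y=w$. So $|r|>\tau$ implies $|Z|>\tau\|w\|\ge\delta\chi_{m-1}$, and (3) applies.

If $\varrho>\tau$, note that swapping $x$ and $y$ preserves both their joint law and $r$. When $r\le\tau$ and $\|y\|\le\|x\|$, (4) gives $\sigma Z\le-\delta\|x\|$, and hence $Z\le-\delta\|x\|$. Therefore
$$\mathbb P(|r|\le\tau)\le2\,\mathbb P\big(r\le\tau,\ \|y\|\le\|x\|\big)\le2\,\mathbb P(Z\le-\delta\|x\|)=\mathbb P(|Z|\ge\delta\|x\|).$$
Now apply (3) with $k=m$. ∎

In Theorem 3.1 we have $n-\kappa\ge4$, so $m-1\ge\frac34(n-\kappa)$. Also $\log(1+\delta^2)\ge\frac23\delta^2$ for $\delta\le1$. Each test in (a) or (b) thus fails with probability at most $e^{-(n-\kappa)\delta^2/4}$.

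Part (a) concerns at most $u^2/2$ tests. Each has $\delta=\tau$ and fails with probability at most $u^{-4}$. Part (b) concerns at most $u^{\kappa+2}/2$ tests. Each has $\delta\ge\rho/10$ and fails with probability at most $u^{-2(\kappa+2)}$. The total is at most $u^{-2}$. ∎

## Appendix B: Proofs of Theorems 5.1 and 5.3

Generate independent copies $X^{(1)},X^{(2)},\dots$ in advance, and let each measurement reveal the requested coordinates of the next copy. Apply Theorem 3.1 to this sequence with $\kappa=\eta$ and
$$(U,n,\rho,\tau)=(V,n_0,\rho_2,\tau_0)\qquad\text{and}\qquad(V_1,N(p_1),\rho_1,\tau_1). \tag{5}$$
The sample-size conditions hold because $c\ge800$ and $2c\ge16/0.81$. Both conclusions hold with probability at least $1-p^{-2}-p_1^{-2}$. Assume that they do.

Step 2 tests each non-edge against $S_{ij}$; by (2), this is true under either choice in (C2). So (a) gives $\widehat G\subseteq G^*$. By (b) and (C2), $\widehat G$ keeps every edge in $V_2$. Hence $(V_1,V_2)$ is admissible, and Step 3 selects it.

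In Step 5, (a) and (2) remove every non-edge in $V_1$, and (b) keeps every edge. The output is $G^*[V_1]\cup G^*[V_2]=G^*$. The number of scalar measurements is $(p-p_1)n_0+p_1N(p_1)=q$. This proves Theorem 5.1. ∎

For Theorem 5.3, replace the first tuple in (5) by $(V_2,n_0',\rho_2,0.9\rho_2)$. The argument for Step 5 now applies to each cluster, and the count is $(p-p_1)n_0'+p_1N(p_1)$. ∎

## Appendix C: Proof of Theorem 5.2

In addition to (5), apply Theorem 3.1 to $(V,n_0,\rho_0,0.9\rho_0)$ with $\kappa=|T|$. This is allowed because $n_0-1\ge2400\rho_0^{-2}\log p$. Assume all three conclusions.

By (b), $H\supseteq G^*$. By (a), $H$ has no edge from $V_1\setminus T$ to $V_2\setminus T$, since those pairs have $|S_{ij}|\le|T|$. Thus the blocks of $H$ cover the edges of $G^*$, and each block lies in $V_1$ or in $V_2$.

A simple path in $H$ between two vertices of a block $B$ stays in $B$. The same then holds for paths in $G^*$, so $S_{ij}\subseteq B$ for every non-edge of $G^*$ in $B$. The conclusions for (5) now give $\widehat G_B=G^*[B]$ in Step 2 when $B\subseteq V_2$, and in Step 4 when $B\subseteq V_1$. Hence only blocks in $V_1$ are flagged, the cost is at most $q$, and the output is $G^*$. ∎

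## Appendix D: Proof of Theorem 4.1

Integrating out a variable $X_v$ replaces $\Theta_{ab}$ by $\Theta_{ab}-\Theta_{av}\Theta_{vb}/\Theta_{vv}$. The subtracted term is nonnegative. So the off-diagonal entries stay nonpositive and do not shrink in magnitude, while the diagonal entries stay positive and do not grow. The ratio $-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ therefore cannot decrease. Once only $S\cup\{i,j\}$ remains, this ratio equals $\rho_{ij|S}$. ∎

## Appendix E: Proof of Theorem 5.4

Write $\theta=\theta_k$. For a pair $i,j\in V_k$, the covariance matrix $I+\theta(e_ie_j^\top+e_je_i^\top)$ defines an attractive member of $\mathcal G(\theta_1,\theta_2)$ whose only edge is $(i,j)$. Let $Q$ be the law of $n$ samples from $\mathcal N(0,I)$.

The events that $\psi$ outputs these one-edge graphs are disjoint. One of them, say $A$, therefore has $Q(A)\le1/\binom{p_k}2$. Let $P$ be the law of the sample under the corresponding model.

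For $0<s<2$, the likelihood ratio of $\mathcal N(0,s)$ to $\mathcal N(0,1)$ has second moment $(s(2-s))^{-1/2}$ under the latter. Our covariance has eigenvalues $1+\theta,1-\theta,1,\dots,1$. By Cauchy–Schwarz and $\theta\le1/2$,
$$P(A)^2\le Q(A)\,\mathbb E_Q\big[(dP/dQ)^2\big]=Q(A)(1-\theta^2)^{-n}\le e^{2n\theta^2}\Big/\binom{p_k}2 .\qquad∎$$

## Appendix F: Why the Conventions Are Needed

None of the proofs above uses this appendix.

Fix a small constant $a\in(0,1/4]$. A *square* is a four-cycle with $\Theta_{ii}=1$ and edge entries $-a$. A *weak square* also has one chord with entry $-\varepsilon$, where $0<\varepsilon\le1/p<a$. Let $V_1$ be a disjoint union of weak squares and $V_2$ a disjoint union of squares.

Then $\eta=2$, and the elimination in Appendix D gives $\rho_1=\varepsilon$ and $\rho_2=a$. It also gives $\rho_{ij|S}\ge a^2$ on every edge when $|S|\le1$, so $\rho_0\ge a^2$. Attractive Gaussian models are faithful [18]. For small $a$ and large $p$, all of (A1)–(A7) in [1] hold.

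**Step 3 cannot be carried out from the data.** Split $p/4$ squares into three equal groups. In model $\ell\in\{1,2,3\}$, group $\ell$ is weak and forms $V_1$. The three models share $\rho_0,\rho_1,\rho_2$ and $p_1=p/3$. Consider any rule that selects $\widehat V_1$ from these parameters and the first-stage data.

Run it on data from the model with no chords. By Theorem 3.1(a), $\widehat G$ has no chord with probability at least $1-p^{-2}$. A set of at most $p/3$ vertices cannot contain all $p/2$ endpoints of the possible chords. So for some $\ell$, the following event has probability at least $(1-p^{-2})/3$: the graph $\widehat G$ has no chord, and $\widehat V_1$ either has more than $p_1$ vertices or misses an endpoint of a chord in group $\ell$.

Fix $p$ and let $\varepsilon\to0$. Then $n_0$ stays bounded, so the three first-stage laws converge in total variation to the chord-free law. For small $\varepsilon$, the event has probability at least $1/4$ in model $\ell$. On it, Algorithm 2 exceeds $q$ or misses an edge.

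**(C2) is needed.** Take a third of the squares to be weak, and add an independent component on four vertices $s,s',t,j$. Let $X_s,X_{s'}$ be standard normal with correlation $1/2$, and set
$$X_t=X_s+X_{s'}+\gamma Z_1,\qquad X_j=X_t+Z_2,$$
with independent standard normal $Z_1,Z_2$ and small $\gamma>0$. The graph is a triangle $s,s',t$ with a pendant edge $(t,j)$. Put $s,s',t$ in $V_1$ and $t,j$ in $V_2$.

As $\gamma\to0$, the covariances along its edges, given at most one other variable, tend to

- $\frac12,-\frac14,-\frac1{16}$ for $(s,s')$,
- $\frac32,\frac34,\frac38$ for $(s,t)$ and $(s',t)$,
- $3,\frac34$ for $(t,j)$.

Also $\operatorname{Cov}(X_s,X_j)=\frac32$ and $\operatorname{Cov}(X_s,X_j\mid X_{s'})=\frac34$. So the model is faithful for small $\gamma$, and under (1) the threshold $\tau_0$ is bounded below independently of $\gamma$ and $p$. However, $\rho_{tj|\{s,s'\}}=\gamma/\sqrt{1+\gamma^2}$.

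Fix $\gamma$ below half of that lower bound. As $p\to\infty$ we have $n_0\to\infty$, so the unrestricted Step 2 deletes $(t,j)$ with probability tending to one. The requirement $\widehat G[V_2]=G^*[V_2]$ then fails.

**(C3) is needed.** Let $V_1$ be a single weak square with $\varepsilon=1/p$. Then $N(4)\varepsilon^2\to\lambda=4c\log4$. Test the chord given the other two vertices. By (4), $r/\varepsilon$ converges in law to $1+Z/\sqrt\lambda$. The limiting probability that this test deletes the chord is $\mathbb P(|1+Z/\sqrt\lambda|\le0.9)$, which is positive for every constant $c$.
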